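# Steiner systems as solutions of polynomial optimization and Turán problems for non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Peng and Yao attached to every non-uniform hypergraph a family of polynomial programs on the simplex, and looked for coefficients that make the solutions cliques. We ask what the solutions are when the coefficients are instead chosen so that the program computes a weighted Turán density. We show that every Steiner system $S(r-1,k,v)$ with $3\le r\le k<v$ occurs. For explicit weights depending on $r,k,v$, the minimizers among $\{2,r,r+1\}$-hypergraphs with no clique of order $r+1$ are exactly the balanced blow-ups of the Steiner systems with these parameters. This gives infinitely many exact weighted Turán densities for each $r\ge3$. For each $m\ge2$, a weighted Turán density of the complete $\{2,3,4\}$-hypergraph on four vertices equals an explicit rational number if and only if a projective plane of order $m$ exists. Without weights, we prove that the complete $\{2,4\}$-hypergraph on five vertices has Turán density $459/256$, attained by blowing up the Steiner quadruple system on eight points.

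**Keywords** Hypergraph · Polynomial optimization · Turán density · Steiner system

## 1 Introduction and main results

Let $T$ be a finite set of positive integers. A *$T$-hypergraph* $H$ is a hypergraph whose edge sizes lie in $T$. Its vertex set is $[n]=\{1,\dots,n\}$ unless stated otherwise. For $s\in T$, we write $H^s$ for the family of its edges of size $s$ and $\overline H^s$ for the family of all other $s$-sets. The members of the families $\overline H^s$ are the *non-edges* of $H$. For $t\ge\max T$, let $[t]^T$ be the $T$-hypergraph on $t$ vertices with no non-edge. A copy of it is a *clique* of order $t$. Thus $H$ is $[t]^T$-free if and only if every $t$-set contains a non-edge.

Let $S=\{\vec x\in\mathbb R^n:x_i\ge0,\ \sum_i x_i=1\}$. For $\vec x\in S$, let $\sigma(\vec x)$ be its support, and put $x_I=\prod_{i\in I}x_i$ and $x(I)=\sum_{i\in I}x_i$. The *Lagrange function* of a family $G$ of sets is $\lambda(G,\vec x)=\sum_{e\in G}x_e$.

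**Theorem 1.1** (Motzkin and Straus (1965)) *If the largest clique of a graph $G$ has order $t$, then the minimum of $2\lambda(\overline G,\vec x)+\sum_i x_i^2$ over $S$ is $1/t$.*

Rota Bulò and Pelillo (2009) found an analogue for uniform hypergraphs. For a $T$-hypergraph $H$, Chang et al. (2014) introduced the program

$$\text{minimize}\quad \sum_{s\in T}\alpha_s\lambda(\overline H^s,\vec x)+\sum_{s\in T}\beta_s\sum_{i=1}^n x_i^s\qquad\text{subject to}\quad\vec x\in S. \tag{1}$$

They sought coefficients for which the solutions are uniform weightings of cliques, and deduced an upper bound on the Turán density of $[t]^{\{1,r\}}$. Related results, also with cliques as the solutions, appear in Peng et al. (2013), Gu et al. (2013) and Tang et al. (2013).

We go in the opposite direction. We choose coefficients for which the Turán bound is exact, and ask which hypergraphs then take the place of the cliques. Suppose that $2\in T$, and let $a=(a_s)_{s\in T}$ be positive weights, listed in increasing order of $s$. Put

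$$d_2(H,\vec x)=2\lambda(\overline H^2,\vec x)+\sum_i x_i^2,\qquad d_s(H,\vec x)=s!\,\lambda(\overline H^s,\vec x)\quad(s\ne2),$$

$$g_a(H,\vec x)=\sum_{s\in T}a_s\,d_s(H,\vec x).$$

This is the objective of (1) with $\alpha_s=s!\,a_s$, $\beta_2=a_2$ and all other $\beta_s$ equal to $0$. The *weighted Turán density* is

$$\pi_a([t]^T)=\lim_{n\to\infty}\max\Big\{\sum_{s\in T}a_s\frac{|H^s|}{\binom ns}: H\text{ is a }[t]^T\text{-free }T\text{-hypergraph on }[n]\Big\}.$$

It equals $\sum_s a_s-\inf g_a$, where the infimum is over all $[t]^T$-free $H$ and all $\vec x\in S$ (Lemma 2.1). When all weights are $1$, it is the Turán density $\pi([t]^T)$ of Johnston and Lu (2014).

Johnston and Lu determined the Turán densities of all $\{1,2\}$-hypergraphs. They also expressed $\pi([t]^{\{1,r\}})$ through the uniform density $\pi([t]^{\{r\}})$, which is not known for any $t>r\ge3$. Henderson and Postle (2025) studied the vectors of level densities that force a complete non-uniform hypergraph. They extended Spencer's probabilistic bound to that setting, and noted that extending the bound of de Caen (1983) seemed non-trivial. We know of no earlier exact value of $\pi([t]^T)$ when $T$ contains an integer $r$ with $3\le r<t$.

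A *Steiner system* $S(r-1,k,v)$ is a family of $k$-subsets (*blocks*) of a set of $v$ points such that each $(r-1)$-set lies in exactly one block. Call $(r,k,v)$ *admissible* if $3\le r\le k$ and $v\ge r(k-r+2)$. The parameters of every Steiner system with $3\le r\le k<v$ are admissible (Tits 1964; see Lemma 2.2).

**Definition 1.1** For such a system $\mathcal D$, let $H(\mathcal D)$ be the $\{2,r,r+1\}$-hypergraph on its points whose non-edges are the $r$-sets that lie in a block and the $(r+1)$-sets with no $r$ points in a block.

A pair $(H,\vec x)$ is a *balanced blow-up* of $\mathcal D$ if $\sigma(\vec x)$ splits into $v$ classes of weight $1/v$, indexed by the points, so that the non-edges of $H$ inside $\sigma(\vec x)$ are exactly

- the pairs inside a class, and
- the sets obtained from a non-edge of $H(\mathcal D)$ by choosing one vertex from the class of each of its points.

Put $\Pi(z)=\prod_{i=1}^{r-2}(1-iz)$. For admissible $(r,k,v)$, define

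$$\delta_0=\frac{k-r+1}{v},\qquad N_0=1-\frac kv,\qquad M_0=1-\frac{r(k-r+2)}v,\qquad \Pi_0=\Pi(1/v),$$

$$A=M_0+rN_0,\qquad\psi_0=N_0M_0+A\delta_0,$$

$$B=\Pi_0\Big(\psi_0\sum_{i=1}^{r-2}\frac{iv}{v-i}+(r-1)M_0+rN_0\Big),\qquad\mu=\frac Bv+\Pi_0\psi_0 .$$

**Theorem 1.2** *Let $(r,k,v)$ be admissible, $T=\{2,r,r+1\}$ and $a=(B,A,1)$.*

(a) *Every $[r+1]^T$-free $H$ and every $\vec x\in S$ satisfy $g_a(H,\vec x)\ge\mu$. Equality holds if and only if $(H,\vec x)$ is a balanced blow-up of a Steiner system $S(r-1,k,v)$.*

(b) *If an $S(r-1,k,v)$ exists, then $\pi_a([r+1]^T)=A+B+1-\mu$. Otherwise $\pi_a([r+1]^T)<A+B+1-\mu$.*

(c) *If an $S(r-1,k,v)$ exists, then for every $b$ in some neighbourhood of $a$, the minimizers of $g_b$ over all $[r+1]^T$-free $H$ and all $\vec x\in S$ are exactly the balanced blow-ups in* (a).

By Keevash (2014), for fixed $r$ and $k$ the systems exist for all large $v$ that satisfy the divisibility conditions. So Theorem 1.2 gives infinitely many exact densities for each $r\ge3$. We single out two further consequences.

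**Corollary 1.3** (a) *Let $m\ge2$ and $(r,k,v)=(3,m+1,m^2+m+1)$. Then $\pi_{(B,A,1)}([4]^{\{2,3,4\}})=A+B+1-\mu$ if and only if a projective plane of order $m$ exists. For instance, the Fano plane gives $\pi_{(101,91,49)}([4]^{\{2,3,4\}})=212$.*

(b) *The Witt designs $S(5,6,12)$ and $S(5,8,24)$ give, respectively,*

$$\pi_{(701,\,864)}([7]^{\{2,6\}})=1565-\frac{1031}{12},\qquad \pi_{(21533,\,13824)}([7]^{\{2,6\}})=35357-\frac{24049}{12}.$$

For the system $S(3,4,8)$, whose blocks are the affine planes of $\mathbb F_2^3$, no weights are needed.

**Theorem 1.4** *Let $\{2,4\}\subseteq T\subseteq\{1,2,4,5\}$. Every $[5]^T$-free $H$ and every $\vec x\in S$ satisfy $\sum_{s\in T}d_s(H,\vec x)\ge53/256$, with equality exactly for the balanced blow-ups of $S(3,4,8)$. Hence $\pi([5]^T)=|T|-53/256$. In particular,*

$$\pi([5]^{\{2,4\}})=\frac{459}{256}.$$

For comparison, constructions that omit edges from only one level give at most $7/4=448/256$, by the theorems of Turán and de Caen.

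Blow-ups of designs have solved Turán problems before. Frankl and Füredi (1989) obtained $S(4,5,11)$ and $S(5,6,12)$, and Liu et al. (2021) used designs to build problems with many extremal configurations. Their forbidden hypergraphs are uniform and not complete. Here a single complete hypergraph for each $r$ produces all the systems. The non-edges in Definition 1.1 are the circuits of a matroid, and van der Pol et al. (2025) showed that projective geometries are extremal in a Turán problem restricted to matroids. We assume no matroid structure.

Our proofs start from the weight shifting of Motzkin and Straus and the double count of Moon and Moser (1962) and de Caen (1983). Unequal vertex weights cause a loss in that count. The main new steps are to bound this loss by the gain that the same weights produce, and to prove that the resulting bound is convex.

## 2 Proofs of the main results

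**Lemma 2.1** *If $2\in T$, then $\pi_a([t]^T)=\sum_s a_s-\inf g_a(H,\vec x)$, where the infimum is over all $[t]^T$-free $H$ and all $\vec x\in S$.*

*Proof* For the uniform vector on $[n]$ we have $d_s=|\overline H^s|/\binom ns+O(1/n)$, uniformly in $H$. This gives the upper bound.

Conversely, given $(H,\vec x)$, replace each vertex $i$ by a class of $x_im+O(1)$ vertices. Take as non-edges the pairs inside a class and the transversals of the non-edges of $H$. The result is $[t]^T$-free, and the density of its non-edges of size $s$ tends to $d_s(H,\vec x)$ as $m\to\infty$. □

**Lemma 2.2** *Let $\mathcal D$ be an $S(r-1,k,v)$ with $3\le r\le k<v$. Then $M_0\ge0$, and every balanced blow-up of $\mathcal D$ has*

$$d_2=1/v,\qquad d_r=\Pi_0\delta_0,\qquad d_{r+1}=\Pi_0N_0M_0 .$$

*Moreover, for each $s$, all points lie in the same number of non-edges of $H(\mathcal D)$ of size $s$.*

*Proof* An $(r-1)$-set extends in $k-r+1$ ways to an $r$-set inside a block, and in $v-k>0$ ways to an $r$-set $J$ inside no block. The $r$ blocks through the $(r-1)$-subsets of such a $J$ are distinct, and any two share $r-2$ points of $J$. So they are pairwise disjoint outside $J$, and $J$ lies in exactly $v-r-r(k-r+1)=vM_0$ non-edges of size $r+1$. All the claims follow by counting ordered non-edges one point at a time. □

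From now on $r\ge3$, and $T=\{2,r,r+1\}$ unless stated otherwise. A *pair* $(H,\vec x)$ consists of a $[r+1]^T$-free hypergraph and a vector in $S$. It is *simple* if all $x_i>0$, $\overline H^2=\emptyset$, and $\overline H^{r+1}$ consists exactly of the $(r+1)$-sets that contain no member of $\overline H^r$.

**Lemma 2.3** *Let $b$ be a positive weight vector. If $g_b\ge m$ for all simple pairs, then $g_b\ge m$ for all pairs. If, in addition, every simple pair with $g_b=m$ is a balanced blow-up of an $S(r-1,k,v)$, then so is every pair with $g_b=m$.*

*Proof* We use induction on $|\sigma(\vec x)|$ and discard the vertices of weight zero. If one non-edge contains another, turning the larger one into an edge keeps $H$ free of $[r+1]^T$ and strictly decreases $g_b$. So we may assume that no non-edge contains another. If $\overline H^2=\emptyset$, the pair is now simple.

Otherwise, take a non-edge $\{i,l\}$. No other non-edge contains both vertices, and $x_i^2+2x_ix_l+x_l^2$ depends only on $x_i+x_l$. Hence $g_b$ is affine when weight is shifted between $i$ and $l$. Its value is thus a proper convex combination of two values, one on $H-l$ and one on $H-i$. Both are at least $m$ by induction.

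If $g_b=m$, both of these pairs are balanced blow-ups. Their classes are the components of the graph of non-edges of size $2$. There are two cases.

*Case 1: $i$ shares its class in $H-l$ with a vertex $i'$.* Then $H-i-l$ has $v$ classes, and only the class of $i'$ has weight below $1/v$. So $l$ belongs to that class in $H-i$. Both blow-ups come from the system determined by $H-i-l$, and $(H,\vec x)$ is a balanced blow-up of it.

*Case 2: $\{i\}$ is a class of $H-l$.* Then $H-i-l$ has $v-1$ classes, so $\{l\}$ is a class of $H-i$. The two systems have the same non-edges on their $v-1$ common points. An $(r-1)$-set of common points forms a non-edge with the remaining point exactly when it lies in $k-r$, rather than $k-r+1$, non-edges of size $r$ on the common points. So the systems coincide, and $(H,\vec x)$ is a balanced blow-up in which $\{i,l\}$ is a class. □

For $\vec x\in S$, let $e_j$ be the $j$-th elementary symmetric polynomial of its coordinates, and put

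$$q_j=j!\,e_j,\qquad z=\sum_i x_i^2,\qquad \rho=\sum_i x_i^3-z^2=\sum_i x_i(x_i-z)^2=\sum_{i<l}x_ix_l(x_i-x_l)^2.$$

**Lemma 2.4** *Let $j\ge2$, and let $\vec x\in S$ be positive with $(j-1)z<1$. Choose a $j$-set $I$ with probability $x_I/e_j$. Put $X=x(I)$ and $\Delta=z-\mathbb EX/j$. Then*

(a) $j\Delta=\mathbb E\sum_{\{i,l\}\subseteq I}(x_i-x_l)^2\ge0$;

(b) $\frac{j-1}j\operatorname{Var}X\le\Delta$;

(c) $q_j\ge\prod_{i=1}^{j-1}(1-iz)$;

(d) $q_j\Delta\ge(j-1)\big(1-\sqrt{(j-1)z}\big)^{j-2}\rho$.

*Proof* Since $n\ge1/z>j-1$, we have $e_j>0$. Put $Y=\sum_{i\in I}x_i^2$. Summing over $j$-sets $I$ and $(j+1)$-sets $J$ gives

$$\sum_I x_I\,X(1-X)=j\sum_J x_J\,x(J)=j\sum_I x_I\,(z-Y).$$

Hence $j\Delta=j\,\mathbb EY-\mathbb EX^2$, which is (a).

Marcus and Lopes (1957) proved that $e_j^{1/j}$ is concave on the positive orthant. Let $\phi(\varepsilon)=e_j(x_1+\varepsilon x_1^2,\dots,x_n+\varepsilon x_n^2)$. At $\varepsilon=0$ we have $\phi'/\phi=\mathbb EX$ and $\phi''/\phi=\mathbb E(X^2-Y)$. So concavity gives

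$$\mathbb EX^2-\mathbb EY\le\tfrac{j-1}j(\mathbb EX)^2 .$$

Substituting $\mathbb EY=\Delta+\mathbb EX^2/j$ yields (b).

Next, $q_{j+1}/q_j=1-\mathbb EX\ge1-jz$ by (a). Applying this with $2,\dots,j-1$ in place of $j$, and using $q_2=1-z$, we obtain (c).

Finally, (a) can be written as

$$q_j\Delta=(j-1)\sum_{i<l}x_ix_l(x_i-x_l)^2\,(j-2)!\,e_{j-2}\big((x_u)_{u\ne i,l}\big).$$

Any $j-1$ coordinates sum to at most $\sqrt{(j-1)z}$. Choosing $j-2$ further vertices one at a time shows that $(j-2)!\,e_{j-2}((x_u)_{u\ne i,l})\ge(1-\sqrt{(j-1)z})^{j-2}$. This gives (d). □

For a simple pair we have $d_2=z$, and we write $G=\overline H^r$ and $d=d_r$. When $(r-2)z<1$, we apply Lemma 2.4 with $j=r-1$ and write $q=q_{r-1}\ge\Pi(z)$. For an $(r-1)$-set $I$, put

$$D(I)=\sum_{u:\ I\cup\{u\}\in G}x_u,\qquad N=1-X-D,\qquad M=1-\frac r{r-1}X-rD .$$

Bars denote expectations. Then $\bar D=d/q$, and

$$\bar N=1-(r-1)(z-\Delta)-\bar D,\qquad\bar M=1-r(z-\Delta)-r\bar D. \tag{2}$$

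Put $c=(r-2)/(r-1)$, and note that $c<(r-1)/r$. For the uniform vector, the next lemma is de Caen's count.

**Lemma 2.5** *Every simple pair with $(r-2)z<1$ satisfies*

$$d_{r+1}\ge q\Big(\bar N\bar M-\frac{rc}4\Delta+r\operatorname{Var}\big(N+\tfrac c2X\big)\Big).$$

*If equality holds, then every $(r+1)$-set that contains two members of $G$ has all its $r$-subsets in $G$.*

*Proof* For an $r$-set $J\notin G$, let $w(J)$ be the total weight of the vertices $u\notin J$ such that $J\cup\{u\}$ contains no member of $G$. With $I$ running over the $(r-1)$-subsets of $J$, the union bound gives

$$w(J)\ge1-x(J)-\sum_{I}D(I)=\frac1r\sum_{I}M(I).$$

Equality means that each $J\cup\{u\}$ contains at most one member of $G$, which gives the last assertion of the lemma. Now $N(I)$ is the weight of the vertices that extend $I$ to an $r$-set outside $G$. Therefore

$$d_{r+1}=r!\sum_{J\notin G}x_J\,w(J)\ge(r-1)!\sum_I x_I\,N(I)M(I)=q\,\mathbb E(NM).$$

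Since $M=rN-(r-1)+rcX$, we have

$$\operatorname{Cov}(N,M)=r\operatorname{Var}\big(N+\tfrac c2X\big)-\frac{rc^2}4\operatorname{Var}X .$$

Lemma 2.4(b) says that $c\operatorname{Var}X\le\Delta$, and the inequality follows. □

### 2.1 Proofs of Theorem 1.2 and Corollary 1.3

Fix admissible $(r,k,v)$, and put

$$z_0=\frac1v,\qquad d_0=\Pi_0\delta_0,\qquad\zeta=\frac{2(r-1)}{3r(r-2)} .$$

Then $z_0\le1/(2r)<\zeta$ and $(r-2)\zeta<2/3$. On $R=[0,\zeta]\times[0,\infty)$, define functions of $(z,d)$ by

$$\delta=\frac d{\Pi(z)},\qquad\hat N=1-(r-1)z-\delta,\qquad\hat M=1-rz-r\delta,\qquad F_0=\Pi(z)\hat N\hat M .$$

Let $F=F_0$ where $\hat M\ge0$, and let $F=0$ elsewhere. At points of $R$ with $\hat M\ge0$ we have

$$\hat N=\frac{\hat M}r+\frac{r-1}r-(r-2)z\ \ge\ \frac{r-1}r-(r-2)z\ \ge\ \frac{r-1}{3r}. \tag{3}$$

At $(z_0,d_0)$ we have $\hat M=M_0\ge0$ and $\hat N=N_0$. Also $N_0\ge1/2$, by (3).

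**Lemma 2.6** (a) *On $R$ we have $F+Ad+Bz\ge\mu$, with equality only at $(z_0,d_0)$.*

(b) *There is $c_1>0$ such that $F_0+Ad+Bz\ge\mu+c_1(z-z_0)^2$ near $(z_0,d_0)$.*

(c) $B\zeta>\mu$.

*Proof* Put

$$L=\sum_{i=1}^{r-2}\frac i{1-iz},\qquad L_2=\sum_{i=1}^{r-2}\Big(\frac i{1-iz}\Big)^2\le L^2,\qquad\psi=\hat N\hat M+(\hat M+r\hat N)\delta .$$

We have $\Pi'=-L\Pi$ and $L'=L_2$, and

$$F_0=\Pi\,(1-(r-1)z)(1-rz)-(r+1-r^2z)\,d+rd^2/\Pi .$$

Differentiation gives

$$\partial_dF_0=-(\hat M+r\hat N),\qquad\partial_zF_0=-\Pi\big(L\psi+(r-1)\hat M+r\hat N\big),$$

$$\partial_{dd}F_0=2r/\Pi,\qquad\partial_{zd}F_0=r^2+2r\delta L,$$

$$\partial_{zz}F_0-\frac{(\partial_{zd}F_0)^2}{\partial_{dd}F_0}=\Pi\Big((L^2-L_2)\psi+2L\big((r-1)\hat M+r\hat N\big)-\frac{r(r-2)^2}2\Big). \tag{4}$$

We claim that (4) is positive at every point of $R$ with $\hat M\ge0$. There $\psi\ge0$, so it suffices to show that $4L\hat N>(r-2)^2$. The mean of $1,\dots,r-2$ with weights proportional to $i$ is $(2r-3)/3\ge(r-1)/2$. So Jensen's inequality gives

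$$L\ge\frac{\binom{r-1}2}{1-(r-1)z/2}.$$

It is therefore enough that $\hat N>c/2-(r-2)z/4$. This follows from (3), because

$$\frac{r-1}r-\frac c2>\frac{r-1}{2r}\ge\frac34(r-2)z .$$

Near each point with $\hat M\ge0$, the function $F_0$ thus has positive definite Hessian, and $F=\max\{F_0,0\}$ because $\hat N>0$. Near every other point $F=0$. Hence $F$ is locally convex, and so it is convex on $R$.

At $(z_0,d_0)$, the function $F_0+Ad+Bz$ has value $\mu$ and gradient zero, by the definitions of $A$, $B$ and $\mu$. This proves (b). It also shows that $(z_0,d_0)$ is a strict local minimum of the convex function $F+Ad+Bz$, which proves (a).

For (c), note that $\psi_0=N_0(1-rz_0)+M_0\delta_0$ and $r\delta_0\le1-rz_0$. Hence $r\psi_0/(1-rz_0)\le rN_0+M_0$. Together with $L\ge\binom{r-1}2$, this gives

$$\frac\mu B\le z_0+\Big(\binom{r-1}2+\frac r{1-rz_0}\Big)^{-1}.$$

The right side increases with $z_0$, and $z_0\le1/(2r)$. So

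$$\frac\mu B\le\frac1{2r}+\frac2{r^2+r+2}<\frac{r+5}{2r(r+1)}<\zeta .$$

The last inequality is equivalent to $r^2-9r+26>0$, which always holds. □

**Lemma 2.7** *Every simple pair with $z\le\zeta$ satisfies $d_{r+1}\ge F(z,d)$. If also $\hat M\ge0$, then*

$$d_{r+1}\ge F(z,d)+\frac{q\Delta}6+rq\operatorname{Var}\big(N+\tfrac c2X\big).$$

*Proof* The first claim is trivial when $\hat M<0$, so it suffices to prove the second. Since $q\ge\Pi(z)$, we have $\bar D\le\delta$. By (2), $\bar N\ge\hat N$ and $\bar M\ge\hat M+r\Delta$. Whenever $\hat N\geq 0$ and $\hat M+r\Delta\ge0$, Lemma 2.5 therefore gives

$$d_{r+1}\ge q\Big(\hat N\hat M+r\big(\hat N-\tfrac c4\big)\Delta+r\operatorname{Var}\big(N+\tfrac c2X\big)\Big). \tag{5}$$

If $\hat M\ge0$, then $q\hat N\hat M\ge F$. Moreover, $r(\hat N-c/4)\ge(r-1)/12\ge1/6$ by (3). □

*Proof of Theorem 1.2(a)* Balanced blow-ups attain $\mu$ by Lemma 2.2. By Lemma 2.3, it remains to consider simple pairs. If $z>\zeta$, then $g_a\ge Bz>\mu$. If $z\le\zeta$, then Lemmas 2.7 and 2.6 give

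$$g_a=d_{r+1}+Ad+Bz\ge F+Ad+Bz\ge\mu .$$

Suppose that $g_a=\mu$. Then $(z,d)=(z_0,d_0)$, so $\hat M\ge0$, and $d_{r+1}=F$. Lemma 2.7 forces $\Delta=0$ and $\operatorname{Var}(N+cX/2)=0$, and equality holds in Lemma 2.5. By Lemma 2.4(a), $\vec x$ is uniform, so there are $v$ vertices. Hence $X$ is constant, and $D$ is constant and equal to $\delta_0$. For each $(r-1)$-set $I$, the set

$$K(I)=I\cup\{u:I\cup\{u\}\in G\}$$

therefore has exactly $k$ elements.

Let $I'$ be obtained from $I$ by replacing one element with some $u\in K(I)\setminus I$. Then $I\cup\{u\}\subseteq K(I')$. For any other $u'\in K(I)\setminus I$, the set $I\cup\{u,u'\}$ contains two members of $G$, so $I'\cup\{u'\}\in G$ by Lemma 2.5. Thus $K(I)\subseteq K(I')$, and the two sets are equal because they have the same size.

Repeating such exchanges shows that $K(I')=K(I)$ for every $(r-1)$-subset $I'$ of $K(I)$. So the sets $K(I)$ are the blocks of a Steiner system $\mathcal D$, and $G$ consists of their $r$-subsets. Hence $H=H(\mathcal D)$. □

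Let $d_2^*,d_r^*,d_{r+1}^*$ denote the three values in Lemma 2.2.

**Lemma 2.8** *There are $\varepsilon,C>0$, depending only on $(r,k,v)$, with the following property. If a simple pair has $\gamma:=g_a-\mu<\varepsilon$, then an $S(r-1,k,v)$ exists, and $|d_s-d_s^*|\le C\gamma$ for all $s\in T$.*

*Proof* All implied constants depend only on $(r,k,v)$. When $\gamma$ is small, Lemmas 2.6 and 2.7 show that $z\le\zeta$ and that $(z,d)$ is close to $(z_0,d_0)$. In particular $\hat N\ge1/3$, and $q$ is bounded away from zero. Write

$$\gamma=(d_{r+1}-F_0)+(F_0+Ad+Bz-\mu).$$

Both terms are non-negative, and Lemma 2.6(b) gives $(z-z_0)^2=O(\gamma)$.

We claim that $\Delta=O(\gamma)$. If $\hat M\ge0$, this follows from Lemma 2.7. If $\hat M<0$, the first term equals $d_{r+1}+\Pi\hat N|\hat M|$, so $d_{r+1}$ and $|\hat M|$ are $O(\gamma)$. Now either $r\Delta\le|\hat M|$, or (5) applies with $\hat N-c/4\ge1/12$. The claim follows in both cases.

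By Lemma 2.4(d), $\rho=O(\gamma)$. Therefore

$$\sum_i x_i(x_i-z_0)^2=\rho+(z-z_0)^2=O(\gamma).$$

Let $U=\{i:x_i\ge z_0/2\}$, so that $|U|\le2v$. Then

$$1-x(U)=O(\gamma),\qquad\sum_{i\in U}(x_i-z_0)^2=O(\gamma). \tag{6}$$

It follows that $|U|=v$ when $\gamma$ is small. It also follows that $H[U]$ with the uniform vector is a simple pair with $g_a=\mu+O(\sqrt\gamma)$. There are only finitely many hypergraphs on $v$ vertices. So, for small $\gamma$, Theorem 1.2(a) shows that $H[U]=H(\mathcal D)$ for a Steiner system $\mathcal D$.

The vertices outside $U$ contribute $O(\gamma)$ to each $d_s$. By the last part of Lemma 2.2, all partial derivatives of $d_s(H[U],\cdot)$ at the uniform vector are equal. So the linear term of its Taylor expansion is a multiple of $x(U)-1$. Now (6) gives $d_s=d_s^*+O(\gamma)$. □

*Proof of Theorem 1.2(b) and (c)* If the system exists, (b) follows from (a) and Lemma 2.1. If it does not, Lemma 2.8 gives $g_a\ge\mu+\varepsilon$ for all simple pairs. By Lemma 2.3 this holds for all pairs, and Lemma 2.1 completes the proof of (b).

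Since $d_s$ and $d_s^*$ lie in $[0,1]$, every simple pair satisfies $|d_s-d_s^*|\le\max\{C,1/\varepsilon\}\,\gamma$. Hence, for $b$ close enough to $a$,

$$g_b-\sum_s b_sd_s^*=\gamma+\sum_s(b_s-a_s)(d_s-d_s^*)\ge\frac\gamma2 .$$

Part (c) follows from (a) and Lemma 2.3. □

*Proof of Corollary 1.3* (a) A projective plane of order $m$ is an $S(2,m+1,m^2+m+1)$, and its parameters are admissible because $m^2+m+1\ge3m$. So Theorem 1.2(b) applies. For $m=2$ we get $(B,A,\mu)=\frac1{49}(101,91,29)$.

(b) Adding all $7$-sets as edges turns a $[7]^{\{2,6\}}$-free hypergraph into a $[7]^{\{2,6,7\}}$-free one with $d_7=0$. Both Witt designs have $M_0=0$, so their hypergraphs have no non-edge of size $7$ and are $[7]^{\{2,6\}}$-free. By Theorem 1.2(a) and Lemma 2.1, $\pi_{(B,A)}([7]^{\{2,6\}})=A+B-\mu$. The values of $(B,A,\mu)$ are

$$\tfrac1{288}\big(701,\ 864,\ \tfrac{1031}{12}\big)\qquad\text{and}\qquad\tfrac1{3456}\big(21533,\ 13824,\ \tfrac{24049}{12}\big),$$

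respectively. □

### 2.2 Proof of Theorem 1.4

For $S(3,4,8)$, Theorem 1.2 uses the weights $(31/16,2,1)$. To reach equal weights we must use the fact that a vector with $1/9<z<1/8$ cannot be uniform on its support. The argument for the next lemma is the standard one for triangles in complete multipartite graphs; compare Razborov (2008).

**Lemma 2.9** *If $\vec x\in S$ has $z=1/8-\varepsilon$ with $0<\varepsilon<1/72$, then $\rho\ge\frac\varepsilon{16}(1-72\varepsilon)$.*

*Proof* We may assume that $\vec x$ minimizes $\sum_i x_i^3$ among the vectors in $S$ with this value of $z$. Suppose that $x_1>x_2\ge x_3>0$. Adding a small positive constant to $(y-x_1)(y-x_2)(y-x_3)$ gives a cubic in $y$ with three positive roots. These have the same sum and the same sum of squares as $x_1,x_2,x_3$, but a smaller sum of cubes. This contradicts minimality.

So the positive coordinates are $m$ copies of some $\xi$ and one $\eta\le\xi$. Then $1/(m+1)\le z\le\xi<1/m$, which forces $m=8$ and $\xi=(1-\eta)/8$. Hence

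$$8\varepsilon=2\eta-9\eta^2,\qquad\rho=8\xi\eta(\xi-\eta)^2=\frac{\eta(1-\eta)(1-9\eta)^2}{64}.$$

Finally, $(1-9\eta)^2=1-72\varepsilon$ and $\eta(1-\eta)\ge4\varepsilon$. □

**Lemma 2.10** *Let $r=4$. Every pair satisfies $d_2+d_4+\frac34d_5\ge\frac{53}{256}$, with equality only for the balanced blow-ups of $S(3,4,8)$.*

*Proof* By Lemma 2.3 we may take the pair to be simple. Since $5/24>53/256$, we may also assume that $z\le5/24$. Put $\nu=3/4-2z\ge1/3$. By (2),

$$\bar D=\frac14-z+\Delta-\frac{\bar M}4,\qquad\bar N=\nu+2\Delta+\frac{\bar M}4 .$$

If $\bar M\le0$, then $d_4\ge q(1/4-z+\Delta)$. If $\bar M>0$, then Lemma 2.5 gives $d_5\ge q(\nu\bar M-\frac23\Delta)$. As $1/(6\nu)\le1/2$, in both cases

$$d_4+\frac{d_5}{4\nu}\ge q\Big(\frac14-z+\frac\Delta2\Big). \tag{7}$$

Now $1/(4\nu)\le3/4$, and $q=1-3z+2\sum_i x_i^3=(1-z)(1-2z)+2\rho$. Writing $z=1/8-\varepsilon$, with $\varepsilon\ge-1/12$, and expanding, we obtain

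$$d_2+d_4+\frac34d_5-\frac{53}{256}\ \ge\ -\frac\varepsilon{32}+\frac{11}4\varepsilon^2+2\varepsilon^3+2\rho\Big(\frac14-z\Big)+\frac{q\Delta}2. \tag{8}$$

The last two terms are non-negative. The sum of the first three is positive if $\varepsilon<0$ or $\varepsilon\ge1/72$.

If $0<\varepsilon<1/72$, then $z<1/8$, and Lemma 2.4(d) gives $q\Delta\ge2(1-\sqrt{2z})\rho\ge\rho$. So the last two terms sum to at least $3\rho/4$. By Lemma 2.9, the right side of (8) is at least

$$-\frac\varepsilon{32}(1-88\varepsilon)+\frac{3\varepsilon}{64}(1-72\varepsilon)>0 .$$

If $\varepsilon=0$, the right side of (8) is non-negative, which completes the proof of the inequality.

Equality requires $z=1/8$ and $\rho=0$, so that $q=21/32$ and $\nu=1/2$. Then $d_4+\frac34d_5=21/256$, while (7) gives $d_4+\frac12d_5\ge21/256$. Hence $d_5=0$ and $d_4=21/256$. These values give equality in Theorem 1.2(a) for $(r,k,v)=(4,4,8)$, which identifies the pair. □

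*Proof of Theorem 1.4* By Lemma 2.2, a balanced blow-up of $S(3,4,8)$ has $d_2=1/8$, $d_4=21/256$ and no non-edges of other sizes in its support. So it attains $53/256$ for each $T$ in the statement.

For $T=\{2,4,5\}$, the inequality and its equality case follow from Lemma 2.10. For $T=\{2,4\}$, we first add all $5$-sets as edges and then apply the same lemma.

Now let $1\in T$. Let $W$ be the set of vertices $i$ such that $\{i\}$ is an edge, and put $\xi=x(W)=1-d_1$. If $\xi\le3/4$, then $d_1\ge1/4>53/256$. Otherwise, apply Lemma 2.10 to $H[W]$ without its singleton edges, with the vector $\vec x|_W/\xi$ and with all $5$-sets added if $5\notin T$. Since $\xi^2\ge\xi^4$ and $\xi^5\ge\frac34\xi^4$, we get

$$\sum_{s\in T}d_s(H,\vec x)\ge1-\xi+\frac{53}{256}\,\xi^4\ge\frac{53}{256}+(1-\xi)\Big(1-\frac{212}{256}\Big).$$

Equality with $53/256$ forces $\xi=1$, which is the case already treated. The Turán densities follow from Lemma 2.1. □

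## 3 Remarks

All Steiner systems with the same parameters are extremal at the same time. For example, with $(r,k,v)=(3,3,15)$ the weights are proportional to $(101,75,25)$. The extremal configurations for $[4]^{\{2,3,4\}}$ are then the blow-ups of the 80 Steiner triple systems on 15 points.

We have not determined the unweighted density $\pi([r+1]^{\{2,r\}})$ for any $r\ge3$ other than $4$. For $r=3$, take four vertices with one triple as the only non-edge, and the vector $(y,y,y,1-3y)$ with weight $y=(\sqrt7-2)/3$ on each vertex of the triple. For $r=6$, take $S(5,6,12)$. Lemma 2.1 gives

$$\pi([4]^{\{2,3\}})\ge2-\frac{77-28\sqrt7}9>\frac53,\qquad\pi([7]^{\{2,6\}})\ge2-\frac{199}{1728}.$$

We do not know whether either bound is sharp. It would also be interesting to know whether, for $t\ge5$, the projective geometries of rank $t-1$ are extremal for $[t]^{\{2,\dots,t\}}$ with suitable positive weights. Corollary 1.3(a) settles the case $t=4$.
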